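# Personalized Optimization with Accurate and Inaccurate Solvers: Tight Regret Exponents on a Planar Matérn Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a regret lower bound for AGP-UCB, the algorithm of Simonetto, Dall'Anese, Monteil and Bernstein for maximizing the sum of a known time-varying function and an unknown Gaussian process utility. The example is two-dimensional. The utility is drawn from an isotropic or additive Matérn prior with smoothness $\nu>2$, and the known function is a sufficiently curved quadratic whose center moves a unit distance in $T$ rounds. With high probability, every linearly convergent solver for the acquisition step, including exact maximization, gives regret exponent $(\nu+1)/(2\nu+1)$. For the additive prior this matches the information-gain bound, whose exponent therefore cannot be improved for this algorithm. The algorithm itself is polynomially suboptimal, because its solver is too accurate. We determine the best regret exponent at every solver tolerance up to a threshold. It falls to $(2\nu-1)/(4\nu-3)$ for the isotropic prior, and to $1/2$ for the additive prior with $\nu\ge5/2$. No policy has smaller exponents on this example.

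## 1 Introduction

Systems that serve people often balance an engineering objective, which is known but changes with time, against a user's satisfaction, which must be learned from noisy feedback. Simonetto, Dall'Anese, Monteil and Bernstein [1] model the satisfaction as a Gaussian process (GP). Their algorithm, AGP-UCB, replaces it by an upper confidence bound [2] and improves the previous decision with a few steps of a linearly convergent solver.

The regret bound of [1] has a learning term $\sqrt{T\beta_T\gamma_T}$, where $\beta_T$ is the confidence parameter and $\gamma_T$ the maximum information gain. Further terms account for the drift and for the inexact solver. There is good reason to suspect that the learning term is loose. For static problems with a Matérn prior and $\nu>2$, GP-UCB is now known to have regret $\sqrt T$ up to logarithms [3–5], although $\gamma_T$ grows polynomially. One might expect the same under a small drift that is fully known.

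This paper shows that the expectation is wrong. The contributions concern a planar example with a Matérn prior, $\nu>2$, and a sufficiently curved quadratic cost with bounded total drift. All rates hold with high probability and up to arbitrarily small powers of $T$.

- With any linearly convergent solver, AGP-UCB has regret $T^{(\nu+1)/(2\nu+1)}$. For the additive kernel this is $\sqrt{T\beta_T\gamma_T}$, so the bound of [1] is attained. Without the drift, the regret is at most $\sqrt T$.
- We find the smallest regret achievable by solvers of a given tolerance, up to a threshold. It *decreases* as the tolerance grows. The lower bound covers all solvers of that tolerance, and an explicit one attains it.
- At the threshold the rate is optimal among all policies, for the isotropic kernel and for the additive kernel with $\nu\ge5/2$.

The closest lower bound for the algorithm is that of Wang and Zhang [6]. They consider a worst-case function in a reproducing kernel Hilbert space (RKHS), and GP-UCB loses there because polynomially large optimism makes it explore too much. Here the function is a typical draw from the correct prior, $\beta_t$ may be logarithmic, and the algorithm explores too little. Lower bounds of order $\sqrt{T\gamma_T}$ over RKHS balls [7] do not apply to such draws. The time-varying lower bounds in [8, 9] rely on unknown changes, whereas our changes are known. Scarlett [10] proved an expected-regret lower bound of order $\sqrt T$ for static Bayesian problems in one dimension. In the analyses of inexact maximization in [1, 11], solver error enters only as a penalty.

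Optimism is known to be asymptotically suboptimal in finite-armed linear bandits [12]. Our mechanism is closer to incomplete learning in certainty-equivalent control [13], and our remedy is the classical one of small perturbations [14]. What is new is that an optimistic bonus fails to prevent the effect, at a polynomial price. The preliminary estimates adapt the eluder argument [15] and the counting and localization arguments of [3, 16].

**Organization.** Section 2 describes the problem and the solvers. Section 3 states the bounds, Section 4 evaluates their exponents, and Section 5 concludes. The Appendix contains the proofs.

## 2 Formulation and Approach

Decisions are points $x=(p,q)$ of $D=[-2,2]^2$. In round $t$ the objective is $f_t=V_t+U$, where $V_t$ is known and $U\sim\mathrm{GP}(0,k)$. After choosing $x_t=(p_t,q_t)$, the learner receives $y_t=U(x_t)+\varepsilon_t$, with independent noise $\varepsilon_t\sim N(0,\sigma^2)$ and $\sigma>0$. The regret is
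$$R_T=\sum_{t=1}^T\Big(\max_D f_t-f_t(x_t)\Big).$$

Let $\mathcal F_t$ be generated by $y_1,\dots,y_{t-1}$ and the learner's independent randomization. A *policy* is any rule that makes $x_t$ measurable with respect to $\mathcal F_t$. We write $\mu_t,k_t,\sigma_t$ for the posterior mean, covariance and standard deviation given $\mathcal F_t$; in [1] these carry the index $t-1$. With $b_t=\sqrt{\beta_t}$, the acquisition function and the solver error are
$$\varphi_t=V_t+\mu_t+b_t\sigma_t,\qquad e_t=\max_D\varphi_t-\varphi_t(x_t).$$

### 2.1 Description of the solvers

A run is *linearly convergent* if, for a fixed $\eta\in[0,1)$,
$$e_t\le\eta\Big(\max_D\varphi_t-\varphi_t(x_{t-1})\Big),\qquad 2\le t\le T. \tag{1}$$
This is Assumption 4 of [1]. It covers exact maximization, and also the projected gradient method under the Polyak–Łojasiewicz condition imposed there.

A run has *tolerance* $e$ if
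$$\sum_{t=1}^T(e_t-e)_+\le T^{1/3}. \tag{2}$$
This holds when $e_t\le e$ in every round. The allowance $T^{1/3}$ also admits occasional large errors.

The *probing solver* with parameters $(e,h)$ works in triples of rounds $t,t+1,t+2$, where $t\equiv1\pmod 3$.

**[S1]** In round $t$, choose an exact maximizer $x_t$ of $\varphi_t$.

**[S2]** In rounds $t+1$ and $t+2$, propose $x_t+(h,0)$ and $x_t+(0,h)$, respectively.

**[S3]** Accept a proposal if it lies in $D$ and its error for the current acquisition function is at most $e$. Otherwise choose an exact maximizer.

This solver always has $e_t\le e$. Its purpose is statistical, and it saves no computation.

## 3 Regret Bounds

### 3.1 Main result

Fix $\delta\in(0,1)$. Let $m_\nu$ be the unit-variance Matérn covariance with smoothness $\nu$ and any fixed length scale.

**Assumption 1.** We have $\nu>2$, and the kernel is either *isotropic*, $k(x,x')=m_\nu(|x-x'|)$, or *additive*, $k(x,x')=\frac12m_\nu(|p-p'|)+\frac12m_\nu(|q-q'|)$.

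**Assumption 2.** We have $V_t(x)=-\frac L2|x-c_t|^2$ with $c_t=(0,t/T)$, for a fixed $L\ge200\,\mathbf E\|U\|_{C^2}/\delta$.

**Assumption 3.** The deterministic sequence $b_t$ satisfies $b_t\ge1$ and $|b_{t+1}-b_t|\le C_\beta/t$ for a constant $C_\beta$.

Here $\|g\|_{C^2}$ is the largest value on $D$ of $|g|$, $|\nabla g|$ and the operator norm of $\nabla^2g$. Assumption 2 makes every $f_t$ strongly concave with high probability, so spurious local maxima of the objective play no role. The drift satisfies $\max_D|V_t-V_{t-1}|\le3L/T$, so the drift term in the bound of [1] is $O(1)$. Assumption 3 admits constant schedules and the logarithmic schedule of [1].

In all statements, $\xi>0$ is arbitrary and $T\ge T_0$. The threshold $T_0$ depends on $\xi,\delta,\eta,\sigma$ and the data in the assumptions. It does not depend on the policy or on $e$.

**Theorem 1 (Regret of AGP-UCB).** *Let Assumptions 1–3 hold. For every policy, with probability at least $1-\delta$, if the run is linearly convergent, then*
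$$T^{\frac{\nu+1}{2\nu+1}-\xi}\le R_T\le T^{\frac{\nu+1}{2\nu+1}+\xi}.$$

*Proof.* See Appendix A.

For a one-dimensional Matérn kernel, $\gamma_T\le T^{1/(2\nu+1)}$ up to logarithms [3, 17]. The same holds for the additive kernel, because $\det(I+A+B)\le\det(I+A)\det(I+B)$ for positive semidefinite matrices. In the additive case, Theorem 1 therefore gives
$$R_T\ge T^{-2\xi}\sqrt{T\beta_T\gamma_T}.$$
No better analysis can remove a power of $T$ from Theorem 1 of [1].

The intuition is as follows. The moving optimum keeps entering new territory, so $\sigma_t(x_t)$ stays near $u=T^{-\nu/(2\nu+1)}$. To learn the slope $\partial_pU$, the decisions must move across the path of the optimum. The bonus pushes in that direction with strength
$$\partial_p\sigma_t(x_t)=\mathrm{Cov}\big(\partial_pU(x_t),U(x_t)\mid\mathcal F_t\big)/\sigma_t(x_t).$$
The same covariance determines how much an observation reduces the variance of the slope. Once that variance is about $u$, the remaining squared covariances sum to at most about $u$, and the squared pushes sum to at most about $1/u$. This is too little to bring the variance below order $u$, and each round then costs about $u$.

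### 3.2 Example: AGP-UCB with a probing solver

Define $\mathcal R(0)=T^{(\nu+1)/(2\nu+1)}$ and, for $e>0$,
$$\begin{array}{lll}
\text{isotropic:}&\mathcal R(e)=\min\big\{\mathcal R(0),\;T(Te)^{-\frac{2\nu-2}{2\nu-1}}\big\},&e_{\max}=T^{-\frac{2\nu-2}{4\nu-3}};\\[4pt]
\text{additive:}&\mathcal R(e)=\min\{\mathcal R(0),\;1/e\},&e_{\max}=T^{-\max\{\frac12,\frac3{2\nu+1}\}}.
\end{array}$$

**Theorem 2 (Regret versus tolerance).** *Let Assumptions 1–3 hold, and fix $e\in[0,e_{\max}]$.*

*(i) For every policy, with probability at least $1-\delta$, if the run has tolerance $e$, then $T^{-\xi}\mathcal R(e)\le R_T\le T^\xi\mathcal R(0)$.*

*(ii) For a suitable deterministic $h\le\sqrt e$, the probing solver has $R_T\le T^\xi\mathcal R(e)$ with probability at least $1-\delta$.*

*Proof.* See Appendices A and B.

For both kernels and every $\nu>2$, the rate $\mathcal R(e_{\max})$ is polynomially smaller than $\mathcal R(0)$. A polynomial improvement is thus possible, and it requires the solver to make errors.

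**Theorem 3 (All policies).** *Let Assumptions 1–2 hold. For every policy, with probability at least $1-\delta$, we have $R_T\ge T^{\frac{2\nu-1}{4\nu-3}-\xi}$ in the isotropic case and $R_T\ge T^{\frac12-\xi}$ in the additive case.*

*Proof.* See Appendix C.

These rates match $\mathcal R(e_{\max})$, except for the additive kernel with $2<\nu<5/2$.

### 3.3 Vanishing changes

Theorem 3 of [1] states that changes of order $1/\sqrt t$ leave the static information-gain bound intact. The changes in Assumption 2 are much smaller than that, yet they alter the actual regret.

**Theorem 4 (Frozen reference).** *In the setting of Theorem 1, replace $c_t$ by $(0,0)$. With probability at least $1-\delta$, if the run is linearly convergent, then $R_T\le T^{1/2+\xi}$.*

*Proof.* See Appendix C.

## 4 Evaluation of the exponents

In the platooning language of [1], $p$ and $q$ are two inter-vehicle distances. One reference is constant, the other follows a slow ramp, and a single satisfaction score is reported. The theorems give the following exponents.

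| $\nu$ | AGP-UCB, either kernel | Best policy, isotropic | Best policy, additive |
|---|---|---|---|
| 5/2 | 7/12 | 4/7 | 1/2 |
| 3 | 4/7 | 5/9 | 1/2 |
| 7/2 | 9/16 | 6/11 | 1/2 |

For the additive Matérn-5/2 kernel, tolerances below $T^{-7/12}$ bring no polynomial gain. Between $T^{-7/12}$ and $T^{-1/2}$, the best regret is the reciprocal of the tolerance. These statements are asymptotic, and no simulations are reported.

## 5 Conclusions

On a planar Matérn example, a known drift of bounded total size makes AGP-UCB polynomially suboptimal. For the additive kernel it also makes the exponent of the information-gain bound exact. Small deliberate solver errors reduce the regret at the rate given by Theorem 2. Logarithmic factors, higher dimensions and weakly curved costs remain open.

## Appendix A. Proof of Theorems 1 and 2(i)

### A.1 Preliminaries

Put
$$\ell=T^{-1/(2\nu+1)},\qquad u=\ell^\nu,\qquad n=\lceil u^{-2}\rceil,\qquad J=T/\mathcal R(e).$$
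Then $T\ell=u^{-2}$ and $\mathcal R(0)=Tu$. For large $T$, we also have $J\ge1/u\ge4T^{1/3}$ and $e_{\max}\le u/2$.

Fix a small $\theta\in(0,(\nu-2)/2]$ such that $\kappa=\nu-\theta$ is not an integer. Positive constants $c,C$ are independent of $T$, $e$ and the policy. We write $A\preceq B$ if $A\le T^{K\theta}B$ for large $T$, where $K$ depends only on $\nu$. This notation absorbs constants and logarithms. It also allows $\kappa$ to be replaced by $\nu$ in powers of numbers in $[1/T,1]$. For small $\theta$, the factor $T^{K\theta}$ is below any prescribed positive power of $T$, including $T^\xi$.

We use four standard facts.

**(F1)** The RKHS of $m_\nu$ on $\mathbf R^d$ is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm, and the sample paths are locally $C^\kappa$ [18]. The additive RKHS is the sum of two one-dimensional ones. Sobolev embedding and Fernique's theorem give $\|g\|_{C^\kappa(D)}\le C\|g\|_k$ and $\mathbf E\|U\|^2_{C^\kappa(D)}<\infty$.

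**(F2)** Given $\mathcal F_t$, the process $U$ is Gaussian, and $k_t$ is the reproducing kernel of the norm
$$\|g\|_t^2=\|g\|_k^2+\sigma^{-2}\sum_{s<t}g(x_s)^2$$
(see, e.g., [6]). The unit balls $\mathcal G_t$ of these norms decrease with $t$. The posterior standard deviation of a value or partial derivative of $U$ is the maximum of that functional over $\mathcal G_t$. For the value at $x_t$, the maximizer is $g_t=k_t(\cdot,x_t)/\sigma_t(x_t)$. Define
$$v_t(x)=\max_{g\in\mathcal G_t}|\partial_pg(x)|,\qquad\lambda_t(x)=\max_{g\in\mathcal G_t}|\nabla g(x)|.$$
Both functions are $C$-Lipschitz.

**(F3)** Let $s>1$ be a noninteger, and let $F\in C^s$ on an interval of length at most $Cr$. If $|F|\le A$ at $\lceil s\rceil$ points that are $cr$ apart, then $|F|+r|F'|\le C(A+r^s\|F\|_{C^s})$ on the interval. This follows by Lagrange interpolation of a Taylor polynomial.

**(F4)** An *atom of scale* $r\le1$ is a function supported in a ball of radius $Cr$, whose derivatives of each order $j\le\nu+2$ are bounded by $Cr^{-j}$. In the additive case, atoms are functions of the single variable $q$. Atoms $\Psi_j$ of scale $r$ with boundedly overlapping supports satisfy
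$$\Big\|\sum_j a_j\Psi_j\Big\|_k^2\le Cr^{-2\nu}\sum_j a_j^2.$$
Indeed, the squared $H^m$ norm is at most $Cr^{d-2m}\sum_j a_j^2$ for integer $m\le\nu+2$, and one interpolates to $m=\nu+d/2$.

**A good event.** The posterior updates are
$$\mu_{t+1}-\mu_t=\frac{k_t(\cdot,x_t)Z_t}{\sqrt{\sigma^2+\sigma_t^2(x_t)}},\qquad\sigma_t^2-\sigma_{t+1}^2=\frac{k_t(\cdot,x_t)^2}{\sigma^2+\sigma_t^2(x_t)}, \tag{3}$$
where $Z_t$ is standard normal given $\mathcal F_t$. Let $\mathcal E$ be the event that, for all $t\le T$ and $x\in D$:

- $\|U\|_{C^2}$ and $\|\mu_t\|_{C^2}$ are at most $L/100$;
- $\|U\|_{C^\kappa}^2$ and $\mathbf E[\|U\|^2_{C^\kappa}\mid\mathcal F_t]$ are at most $\log T$;
- $|Z_t|\le2\sqrt{\log T}$, and

$$|\nabla(U-\mu_t)(x)|\le C\sqrt{\log T}\,\big(\lambda_t(x)+1/T\big). \tag{4}$$

By Doob's maximal inequality, the first condition fails with probability at most $\delta/2$, and the second with probability $o(1)$. Gaussian tails and a union bound give the third on a grid of mesh $1/T$, except with probability $o(1)$. Lipschitz continuity extends it to $D$. Thus $\Pr(\mathcal E)\ge1-\delta/2-o(1)$, uniformly over policies.

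All pathwise statements below are made on $\mathcal E$. By (3) and $|k_t(x,x_t)|\le\sigma_t(x)\sigma_t(x_t)$,
$$|\varphi_{t+1}(x)-\varphi_t(x)|\preceq\sigma_t(x)\sigma_t(x_t)+1/t. \tag{5}$$

**Geometry.** For $\mu\in\{U,\mu_1,\dots,\mu_T\}$, the Hessian of $V_t+\mu$ has eigenvalues in $[-2L,-L/2]$, and its maximizer is within $1/100$ of $c_t$. Let $x_t^*$ maximize $f_t$, and let $\bar x_t$ maximize $V_t+\mu_t$. The regret in round $t$ is comparable to $|x_t-x_t^*|^2$ and to $|\nabla f_t(x_t)|^2$.

For each $q$, the equation $Lp=\partial_p\mu(p,q)$ has a unique solution $S^\mu(q)$, and
$$|p-S^\mu(q)|\le\tfrac2L\,|Lp-\partial_p\mu(p,q)|. \tag{6}$$
We have $|S^\mu|\le1/100$. Implicit differentiation gives $|(S^\mu)'|\le1/99$ and $\|S^\mu\|_{C^{\kappa-1}}\preceq1$. Write $S=S^U$, $S_t=S^{\mu_t}$ and $\Gamma(q)=(S(q),q)$. In the additive case, $S$ and $S_t$ are constants.

We have $x_t^*=\Gamma(q_t^*)$, where $q_t^*$ solves $q-\partial_qU(\Gamma(q))/L=t/T$. Consequently
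$$0.9/T\le q^*_{t+1}-q^*_t\le1.1/T,\qquad|p_t-S(q_t)|\le2|x_t-x_t^*|. \tag{7}$$

### A.2 Tracking estimates

**Lemma 1.** *Let $m\le T$, and let $\phi_i,\vartheta_i$, $i\le m$, be vectors of bounded dimension and norm. Suppose that numbers $a_{ij}$ satisfy $|a_{ij}-\vartheta_i^{\mathsf T}\phi_j|\le\varrho$ for $j\le i$, and $\sum_{j<i}a_{ij}^2\le N$ for all $i$. Then*
$$\sum_i a_{ii}^2\le C\log T\,(1+N+m\varrho^2).$$

*Proof.* Let $\Sigma_i=I+\sum_{j<i}\phi_j\phi_j^{\mathsf T}$. Then $\vartheta_i^{\mathsf T}\Sigma_i\vartheta_i\le C(1+N+m\varrho^2)$, and
$$a_{ii}^2\le2\varrho^2+2(\vartheta_i^{\mathsf T}\Sigma_i\vartheta_i)(\phi_i^{\mathsf T}\Sigma_i^{-1}\phi_i).$$
Finally, $\sum_i\phi_i^{\mathsf T}\Sigma_i^{-1}\phi_i\le C\log\det\Sigma_{m+1}\le C\log T$. ∎

Suppose that the decisions in rounds $t_1<\dots<t_m$ lie in a square of side $r$. Apply Lemma 1 to $a_{ij}=g_{t_i}(x_{t_j})$, using Taylor polynomials and $N=\sigma^2$. This gives
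$$\sum_i\sigma_{t_i}^2(x_{t_i})\le C\log T\,(1+mr^{2\kappa}).$$
Covering $D$ by squares of side $T^{-1/(2\nu+2)}$ yields
$$\sum_{t\le T}\sigma_t^2(x_t)\preceq T^{1/(\nu+1)}. \tag{8}$$
Next let $\alpha\in[1/T,1]$, and choose $r$ with $Cr^{2\kappa}\log T=\alpha^2/2$. A set $X$ of diameter $\preceq\alpha^{1/\nu}$ is covered by $\preceq1$ such squares. Hence
$$\#\{t:x_t\in X,\ \sigma_t(x_t)\ge\alpha\}\preceq\alpha^{-2}. \tag{9}$$

**Lemma 2.** *A linearly convergent run has tolerance $0$.*

*Proof.* Condition (1) is equivalent to $(1-\eta)e_t\le\eta(\varphi_t(x_t)-\varphi_t(x_{t-1}))$. Summing, and using (5) and (8),
$$(1-\eta)\sum_{t\ge2}e_t\le\eta\Big[\varphi_T(x_T)-\varphi_1(x_1)+\sum_{t<T}(\varphi_t-\varphi_{t+1})(x_t)\Big]\preceq T^{1/(\nu+1)}.$$
Since $e_1\le C$ and $1/(\nu+1)<1/3$, condition (2) follows. ∎

**Lemma 3.** *Let $w_t=\sigma_t(x_t)+e_t+u$. For all $t$ and $x$,*
$$|x_t-x_t^*|^2+\lambda_t(x_t^*)^2\preceq w_t,\qquad\sigma_t(x)\preceq w_t+|x-x_t^*|^2.$$

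*Proof.* The inequality $\varphi_t(x)\le\varphi_t(x_t)+e_t$ implies
$$b_t\sigma_t(x)+\tfrac L4|x_t-\bar x_t|^2\le b_tw_t+L|x-\bar x_t|^2.$$
Thus $|x_t-\bar x_t|^2\preceq w_t$. Also, every $g\in\mathcal G_t$ satisfies $|g|\le Cw_t$ within distance $\min(\sqrt{w_t},1/2)$ of $\bar x_t$. Since $\|g\|_{C^2}\le C$, Taylor's formula gives $\lambda_t(\bar x_t)\le C\sqrt{w_t}$. By strong concavity and (4),
$$|\bar x_t-x_t^*|\le\tfrac2L|\nabla(U-\mu_t)(\bar x_t)|\preceq\sqrt{w_t}.$$
The claims follow from the triangle inequality and the Lipschitz continuity of $\lambda_t$. ∎

Put $t_0=2\lceil\nu\rceil n$ and $\omega_0=u^{1/(2\nu-2)}$.

**Lemma 4.** *Suppose that the run has tolerance $e\le e_{\max}$.*

*(a) If $t\ge t_0$ and $|q-q_t^*|\le\ell$, then $\sigma_t(\Gamma(q))\preceq u$ and $\lambda_t(\Gamma(q))\preceq\sqrt u$.*

*(b) If $t\ge T/2$ and $|q-q_t^*|\le3\omega_0$, then $\lambda_t(\Gamma(q))\preceq\sqrt u$.*

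*(c) There is a set $\mathcal B$ of rounds, containing the first $t_0$, with $\sum_{t\in\mathcal B}w_t\preceq1/u$ and $|\mathcal B|\preceq u^{-2}$, such that $w_t\preceq u$ for $t\notin\mathcal B$.*

*Proof.* *Step 1: rounds with small $w_t$ occur frequently.* Call a round *inaccurate* if $e_t>\sigma_t(x_t)+u$. Such a round has $w_t\le2e_t\le4(e_t-e)$. By (2), these rounds contribute at most $4T^{1/3}\le1/u$ to $\sum_t w_t$.

Any other round either has $w_t\le4u$, or has a *level* $\alpha\in\{u,2u,4u,\dots\}$ defined by $\alpha<\sigma_t(x_t)\le2\alpha$. At level $\alpha$ we have $w_t\le6\alpha$, so $|x_t-x_t^*|\preceq\sqrt\alpha\le\alpha^{1/\nu}$.

During $n$ consecutive rounds, $x_t^*$ moves by at most $2\ell\le2\alpha^{1/\nu}$. By (9), the number of these rounds with level $\alpha$ is $\preceq\alpha^{-2}$. Hence $w_t$ sums to $\preceq1/u$ over any $n$ consecutive rounds, and one of them, say $s$, has $w_s\preceq u$. By Lemma 3,
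$$\sigma_s(x_s^*)\preceq u,\qquad\lambda_s(x_s^*)\preceq\sqrt u. \tag{10}$$

*Step 2: extrapolation.* Let $t\ge t_0$ and $g\in\mathcal G_t$. Among the $t_0$ rounds ending at $t$, choose $\lceil\nu\rceil$ rounds that satisfy (10) and are at least $n$ apart. Their points $q_s^*$ are $0.9\ell$ apart and lie within $C\ell$ of $q_t^*$. On this neighborhood, (F3) applied to the components of $\nabla g\circ\Gamma\in C^{\kappa-1}$ gives
$$|\nabla g\circ\Gamma|\preceq\sqrt u+\ell^{\nu-1}\le2\sqrt u.$$
The same argument with spacing $\omega_0$ proves (b), since $\omega_0^{\nu-1}=\sqrt u$.

Let $P$ be the Taylor polynomial of $\Gamma$ at $q_t^*$, of degree $\lfloor\kappa-1\rfloor$. Within $C\ell$ of $q_t^*$, we have $|P-\Gamma|\preceq\ell^{\nu-1}\le\sqrt u$. The gradient bound then gives $|g\circ P-g\circ\Gamma|\preceq u$. Since $\|g\circ P\|_{C^\kappa}\preceq1$ there, (F3) and (10) give $|g\circ P|\preceq u$. This proves (a).

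*Step 3: high levels are rare over the whole horizon.* Let $\Lambda=T^{K\theta}$, with $K\ge1$, dominate all factors hidden so far. Fix a level $\alpha\ge\Lambda^7u$. We claim that the number of rounds $t\ge t_0$ with this level is $\preceq\alpha^{-2}$.

Put $\kappa_0=\min\{1,(\nu-2)/2\}$ and $r=\Lambda^{-3/\kappa_0}$, so that $1/r\preceq1$. If $\Lambda\alpha>r^2$, then (9) applies with $X=D$.

Otherwise, split time into $O(1/r)$ intervals, on each of which $x_t^*$ stays within $r$ of a point $z$. Let $s\le t$ be two of the $m$ rounds being counted in one interval. Put $z_s=x_s-x_s^*$, so that $|z_s|^2\le\Lambda\alpha\le r^2$. Expand $g_t\in\mathcal G_s$ at $x_s^*$. By (a) and the $\kappa_0$-Hölder continuity of its Hessian,
$$\big|g_t(x_s)-\tfrac12z_s^{\mathsf T}\nabla^2g_t(z)z_s\big|\le\Lambda u+\Lambda\sqrt{u\Lambda\alpha}+C\Lambda\alpha r^{\kappa_0}\le C\alpha\Lambda^{-2}.$$
Lemma 1, with features $z_sz_s^{\mathsf T}$, gives $m\alpha^2\le C\log T\,(1+m\alpha^2\Lambda^{-4})$. Thus $m\preceq\alpha^{-2}$, which proves the claim.

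Let $\mathcal B$ consist of the first $t_0$ rounds, the inaccurate rounds, and the rounds of level at least $\Lambda^7u$. Steps 1 and 3 bound $\sum_{\mathcal B}w_t$. The bound on $|\mathcal B|$ follows from $w_t\ge u$. ∎

Lemmas 3 and 4 give $R_T\preceq Tu$, the upper bound in Theorem 2(i).

Call the rounds outside $\mathcal B$ *regular*. We have $|\mathcal B|\preceq T\ell$, so $|\mathcal B|=o(T)$. Since $\nu>2$, regular rounds satisfy
$$|x_t-x_t^*|\preceq\sqrt u,\qquad|x_t-x_t^*|\le\ell/4. \tag{11}$$

### A.3 The decisions move little across the path

In this subsection the run has tolerance $e\le e_{\max}$. Define the functions
$$M_t=\partial_p\mu_t,\qquad N_t=\partial_pk_t(\cdot,x_t),\qquad\psi_t=V_t+\mu_t+b_tg_t.$$
By (F2), $\psi_t\le\varphi_t$, with equality at $x_t$. Also $\|\psi_t\|_{C^2}\preceq1$.

**Lemma 5.** *In a regular round, $|p_t-S_t(q_t)|^2\preceq e_t+u^{-2}N_t(x_t)^2$.*

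*Proof.* Take an atom $\Psi$ of scale $\ell$ that equals $1$ at $x_t$ and vanishes for $|q-q_t|>\ell$. By (7) and (11), at most $Cn+|\mathcal B|$ decisions lie in its support. By (F4), $\|\Psi\|_t^2\preceq u^{-2}$. Hence $u\preceq\sigma_t(x_t)$ by (F2).

We have $\psi_t\le\psi_t(x_t)+e_t$ on $D$, and $x_t$ is at distance at least $1/2$ from the boundary. Taylor's formula gives $|\nabla\psi_t(x_t)|\preceq\sqrt{e_t}$. The first component of this gradient is
$$-Lp_t+M_t(x_t)+b_tN_t(x_t)/\sigma_t(x_t).$$
Now apply (6). ∎

**Windows.** In the additive case, put $\omega=1$ and use the single *window* $I=\{t_0,\dots,T\}$. In the isotropic case, put
$$\omega=J^{-1/(2\nu-2)}\in\big[T^{-1/(4\nu-3)},\,\omega_0\big].$$
The windows are then successive blocks of $\lceil T\omega\rceil$ rounds in $[T/2,T]$, as many as fit. In both cases, $\omega/\ell$ grows polynomially and $|I|e\le2J$.

Fix a window with first round $\tau$. Let $Q$ be the interval of radius $2\omega$ centered at the second coordinate of $\bar x_\tau$ in the isotropic case, and at $0$ in the additive case. By (4) and Lemma 4(a),
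$$|\bar x_\tau-x_\tau^*|\le\tfrac2L|\nabla(U-\mu_\tau)(x_\tau^*)|\preceq\sqrt u.$$
So $Q$ contains every $q_t^*$ with $t\in I$, with a margin of $\omega/2$. For $t\in I$ and $q\in Q$,
$$v_\tau(\Gamma(q))+|\partial_p(U-\mu_t)(\Gamma(q))|\preceq\sqrt u. \tag{12}$$
In the isotropic case this follows from Lemma 4(b), (4) and $\lambda_t\le\lambda_\tau$. In the additive case neither term depends on $q$, so Lemma 4(a) suffices.

Put $A_t=S_t-S$. On $Q$ we have
$$|A_t|\preceq\sqrt u,\qquad|A_t'|\preceq\sqrt u/\omega. \tag{13}$$
The first bound follows from (6) and (12). The second follows from (F3) in the isotropic case, where $\omega^{\nu-1}\le\sqrt u$. In the additive case, $A_t'=0$.

The *tube* of the window is
$$\{(p,q):q\in Q,\ |p-S_\tau(q)|\le T^{K'\theta}\sqrt u\}.$$
By (11) and (13), we can choose $K'$ so that it contains the graph of $S_t$ over $Q$ for every $t\in I$, and $x_t$ for every regular $t\in I$. The tube is $\mathcal F_\tau$-measurable. Let $\|\cdot\|_I$ be the supremum norm on it.

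**Lemma 6.** *Outside an event of probability $o(1)$, at least half of the windows satisfy*
$$\sum_{t\in I}\|N_t\|_I^2\preceq u,\qquad\sum_i\|M_{t_i}-M_{s_i}\|_I^2\preceq u, \tag{14}$$
*simultaneously for all sequences $s_1\le t_1\le s_2\le t_2\le\cdots$ in $I$.*

*Proof.* Let $\Phi$ map $[-1,1]^2$ onto the tube, by an affine rescaling of each coordinate followed by the shear $(a,q)\mapsto(S_\tau(q)+a,q)$. Let $\mathcal H=H^s([-1,1]^2)$ with $1<s<\kappa-1$. The embeddings $C^{\kappa-1}\subset\mathcal H\subset C^0$ are continuous. Define
$$F=\partial_p(U-\mu_\tau)\circ\Phi,\qquad Y_I=\mathbf E\big[\|F\|_{\mathcal H}^2\mid\mathcal F_\tau\big].$$
Let $X_I$ be the sum of $\sum_{t\in I}\|N_t\circ\Phi\|_{\mathcal H}^2$ and the squared $\mathcal H$-norms of the increments of $M_t\circ\Phi$ over all dyadic intervals $[\tau+j2^i,\tau+(j+1)2^i]$ with endpoints in $I$.

These definitions need only the $\mathcal F_\tau$-measurable condition $\|\mu_\tau\|_{C^2}\le L/100$. Set $X_I=Y_I=0$ when it fails. The next estimate is therefore made without conditioning on $\mathcal E$ or on (2).

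The process $(M_t-M_\tau)\circ\Phi=\mathbf E[F\mid\mathcal F_t]$ is a martingale in a Hilbert space, so its increments are orthogonal. By (3), its squared increment at time $t$ has conditional mean at least $c\|N_t\circ\Phi\|^2_{\mathcal H}$. Hence
$$\mathbf E[X_I\mid\mathcal F_\tau]\le C\,Y_I\log T.$$
Two applications of Markov's inequality show that, with probability $1-o(1)$, at least half of the windows have $X_I\le T^\theta Y_I$.

Every interval $[s_i,t_i]$ splits into $O(\log T)$ dyadic intervals, and no dyadic interval is used twice. By Cauchy–Schwarz, both sums in (14) are at most $CX_I\log T$. This is the Rademacher–Menshov argument.

It remains to show that $Y_I\preceq u$ on $\mathcal E$ under (2). We have $\|F\|_{\mathcal H}\le C(\|F\|_{L^2}+[F]_{\kappa-1})$, where the bracket is the top-order Hölder seminorm. By (12) and the Lipschitz continuity of $v_\tau$,
$$\mathbf E\big[\|F\|_{L^2}^2\mid\mathcal F_\tau\big]\le4\|v_\tau\|_I^2\preceq u.$$
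The shear has $C^{\kappa-1}$ norm $\preceq1$. In the isotropic case, the rescaling multiplies the seminorm by at most $C\omega^{\kappa-1}\preceq\sqrt u$. In the additive case only the first variable matters, and the factor is $(T^{K'\theta}\sqrt u)^{\kappa-1}\preceq\sqrt u$. Thus $[F]_{\kappa-1}$ is at most $\|U-\mu_\tau\|_{C^\kappa}$ times an $\mathcal F_\tau$-measurable factor that is $\preceq\sqrt u$. Finally, $\mathbf E[\|U-\mu_\tau\|_{C^\kappa}^2\mid\mathcal F_\tau]\le4\log T$ on $\mathcal E$. ∎

### A.4 The slope across the path stays uncertain

We construct a function with unit slope in $p$ that nearly vanishes at the decisions. It may depend on $U$ and on the whole run. This is legitimate because the formula for $v_t$ in (F2) is a deterministic statement about the sampled points.

Let $\chi:\mathbf R\to[0,1]$ be smooth, equal to $1$ on $[-1/2,1/2]$, and supported in $[-1,1]$. Let $t^\circ$ be the middle round of a window $I$, and call $t$ *central* if $|t-t^\circ|\le|I|/100$. We use the scales $r=\ell,2\ell,4\ell,\dots,r_*$, where $r_*\in(\omega/200,\omega/100]$.

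In the additive case, put $\chi_I=1$ and $\tilde S=S$. In the isotropic case, put
$$\chi_I(x)=\chi\big(8|x-x^*_{t^\circ}|/\omega\big),\qquad\tilde S=W_\ell*S.$$
Here $W_r=r^{-1}W(\cdot/r)$, and $W$ is smooth and compactly supported, with integral one and vanishing moments of orders $1,\dots,\lceil\nu\rceil$. On the support of $\chi_I$, we have $|S-\tilde S|\preceq\ell^{\nu-1}$. Since $\ell\le\omega\le\omega_0$ in the isotropic case,
$$T\omega\ell^{2\nu-2}=\omega\ell^{-3}\le\omega^2\ell^{-4}\le u^{-1}\ell^{(\nu-2)^2/(\nu-1)}\le1/u. \tag{15}$$

**Lemma 7.** *For any policy, the function $g_I^0=\chi_I\cdot(p-\tilde S(q))$ satisfies $\|g_I^0\|_k^2\preceq J$.*

*Proof.* In the additive case the norm is bounded. In the isotropic case, $\chi_I\cdot(p-W_{r_*}*S)$ is $\omega$ times an atom of scale $\omega$, because $S$ is Lipschitz. Its squared norm is at most $C\omega^{2-2\nu}=CJ$.

The $j$-th derivative of $(W_r-W_{2r})*S$ is $\preceq r^{\nu-1-j}$. Its product with $\chi_I$ therefore splits into $O(\omega^2/r^2)$ boundedly overlapping atoms of scale $r$, with coefficients $\preceq r^{\nu-1}$. By (F4) and (15), this product has squared norm $\preceq\omega^2r^{-4}\le1/u$. Summing over the $O(\log T)$ scales proves the claim. ∎

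**Lemma 8.** *Suppose that the run has tolerance $e\le e_{\max}$ and that $I$ satisfies (14). Then $1/J\preceq v_t(x_t)^2$ in every regular central round of $I$.*

*Proof.* *Step 1: a correction that follows the decisions.* For $q\in Q$, let $t(q)$ be the earliest round of $I$ minimizing $|q_t^*-q|$. Put $a(q)=A_{t(q)}(q)$. By (6) and (13), for $t,s\in I$ and $q,q'\in Q$,
$$|A_t(q)-A_s(q')|\preceq\|M_t-M_s\|_I+\sqrt u\,|q-q'|/\omega. \tag{16}$$
Since $t(q)$ is nondecreasing, (14) gives, at every scale $r$,
$$\sum_j|a((j+1)r)-a(jr)|^2\preceq u. \tag{17}$$
Here and below, sums include only nodes that lie in $Q$.

Choose a smooth $\phi\ge0$, supported in $[-1,1]$, with $\sum_j\phi(\cdot-j)=1$. Write $\phi_{r,j}(q)=\phi(q/r-j)$. Let $\chi_{r,j}(p)=\chi((p-S(jr))/(4r))$ in the isotropic case, and $\chi_{r,j}=1$ in the additive case. Define
$$\tilde a=\sum_ja(jr_*)\,\phi_{r_*,j}\,\chi_{r_*,j}+\sum_{r<r_*}\sum_{j,i}\big[a(jr)-a(2ir)\big]\phi_{r,j}\,\phi_{2r,i}\,\chi_{r,j}.$$
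By (13), $|\tilde a|\preceq\sqrt u$ everywhere. The first sum has boundedly many terms. In the second, only pairs with $|j-2i|\le2$ contribute. Multiplication by $\chi_I$ preserves atoms, so (F4) and (17) give
$$\|\chi_I\tilde a\|_k\preceq\sum_rr^{-\nu}\sqrt u\preceq u^{-1/2}.$$

Near a regular decision $x_t$ with $t\in I$, we have $|p-S(q)|<\ell$. There, all relevant nodes lie in $Q$ and all relevant factors $\chi_{r,j}$ equal one. The sum over scales telescopes, and
$$\tilde a(p,q)=\sum_ja(j\ell)\,\phi_{\ell,j}(q). \tag{18}$$

Put $g=g_I^0-\chi_I\tilde a$. Then $\|g\|_k^2\preceq J$. In a regular central round, $\chi_I=1$ near $x_t$, so (18) gives $\partial_pg(x_t)=1$.

*Step 2: the values of $g$ at the decisions.* For $t\in\mathcal B$, Lemma 3 and (7) give $g(x_t)^2\preceq w_t$. These rounds contribute $\preceq1/u$ to $\sum_tg(x_t)^2$.

Regular rounds outside $I$ exist only in the isotropic case. By (7) and (11), their decisions miss the support of $\chi_I$.

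For regular $t\in I$,
$$|g(x_t)|\le|p_t-S_t(q_t)|+|A_t(q_t)-\tilde a(x_t)|+\chi_I(x_t)\,|S-\tilde S|(q_t).$$
We sum the squares of the three terms separately.

- By Lemma 5, (2) and (14), the first sum is $\preceq|I|e+T^{1/3}+u^{-2}u\preceq J$.
- By (18), $\tilde a(x_t)$ is an average of values $a(j\ell)$ with $|j\ell-q_t|\le\ell$. For these nodes, $|t(j\ell)-t|\le3n$. By (16), the second term is $\preceq\|M_t-M_{s(t)}\|_I+\sqrt u\,\ell/\omega$ for some $s(t)\in I$ with $|s(t)-t|\le3n$. Within each residue class of $t$ modulo $6n$, the intervals between $t$ and $s(t)$ do not overlap. Thus (14) bounds the second sum by $\preceq nu+|I|u\ell^2/\omega^2\preceq1/u$.
- The third sum vanishes in the additive case. It is $\preceq1/u$ in the isotropic case, by (15).

Therefore $\|g\|_t^2\preceq J$ for all $t$. The claim follows from $v_t(x_t)\ge|\partial_pg(x_t)|/\|g\|_t$. ∎

**Lemma 9.** *Fix $c>0$ and a deterministic $v>0$. For any policy, outside an event of probability $o(1)$, if $v_t(x_t)\ge v$ in at least $cT$ rounds, then $R_T\ge Tv^2/C$.*

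*Proof.* Given $\mathcal F_t$, the variable $\partial_pf_t(x_t)$ is Gaussian with standard deviation $v_t(x_t)$. Whatever its mean, its absolute value exceeds $v_t(x_t)/2$ with conditional probability at least $1/2$. The event $\{v_t(x_t)\ge v\}$ belongs to $\mathcal F_t$. By the Azuma–Hoeffding inequality, with probability $1-o(1)$,
$$\#\{t:|\partial_pf_t(x_t)|\ge v/2\}\ge\tfrac12\#\{t:v_t(x_t)\ge v\}-T^{2/3}.$$
On $\mathcal E$, each round counted on the left has regret at least $v^2/C$. ∎

### A.5 Proof of Theorems 1 and 2(i)

The windows supplied by Lemma 6 contain at least $cT$ central rounds, and all but $o(T)$ of these are regular. Lemmas 8 and 9 give $T/J\preceq R_T$, which is the lower bound in Theorem 2(i). The upper bound was proved after Lemma 4. The total failure probability is at most $\delta/2+o(1)\le\delta$.

By Lemma 2, Theorem 1 follows from the case $e=0$. ∎

## Appendix B. Proof of Theorem 2(ii)

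If $J=1/u$, part (i) gives the claim. Assume that $J>1/u$. Then $Te\ge1/u$, so $u^2/e\le\ell^{\nu-1}$. Take $h^2=eT^{-K''\theta}$, with $K''$ chosen below. Lemmas 3 and 4 apply with constants that do not depend on $h$.

Call a triple *regular* if all three of its rounds are regular. By Lemma 4(c), the rounds outside regular triples cost $\preceq1/u\le\sqrt T\le\mathcal R(e)$.

*Proposals in a regular triple are accepted.* Let the triple start at $t$, and let $z$ be the proposal for round $t+i$. Both $z$ and $x_{t+i}$ are at distance $\preceq\sqrt u$ from $x_t^*$, so Lemma 3 gives $\sigma_t\preceq u$ at both. Since $t\ge u^{-2}$, (5) gives $|\varphi_{t+i}-\varphi_t|\preceq u^2$ at both.

The exact maximizer $x_t$ is interior, so $\nabla\psi_t(x_t)=0$. Hence
$$\max_D\varphi_t-\varphi_t(z)\le\psi_t(x_t)-\psi_t(z)\preceq h^2.$$
If $z$ were rejected, then $x_{t+i}$ would maximize $\varphi_{t+i}$, and the error of $z$ would be $\preceq h^2+u^2$. For $K''$ large and $\theta$ small this error is below $e$, a contradiction.

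*The cost of a regular triple.* From $\nabla\psi_t(x_t)=0$ and (4), we get $|\nabla f_t(x_t)|\preceq\lambda_t(x_t)+1/T$. The triple therefore costs $\preceq\lambda_t(x_t)^2+e$.

Let $\partial$ be either partial derivative, and let $g\in\mathcal G_t$. In an earlier regular triple starting at $s$, with the corresponding proposal $x_{s+i}$,
$$|\partial g(x_s)|\le\big(|g(x_s)|+|g(x_{s+i})|\big)/h+Ch.$$
Over any $m$ such triples, the squares sum to at most $C(h^{-2}+mh^2)$.

Now take $m$ regular triples whose first decisions lie in a set of diameter $r$. For each, choose $g\in\mathcal G_t$ maximizing $|\partial g(x_t)|$, and apply Lemma 1 to the Taylor polynomials of $\partial g$. This gives
$$\sum\max_{g\in\mathcal G_t}|\partial g(x_t)|^2\preceq1/e+me+mr^{2\nu-2}. \tag{19}$$

*Isotropic kernel.* Split time into $O(1/\omega)$ intervals of at most $T\omega$ rounds, and use $r=C\omega$. Then
$$R_T\preceq\frac1{\omega e}+Te+T\omega^{2\nu-2}+\frac1u\le\frac{4T}J,$$
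because $T\omega e=J$ and $eJ\le1$.

*Additive kernel.* The function $\partial_pg$ depends only on $p$, and all regular $p_t$ lie in an interval of length $\ell$. So (19) applies to $\partial_p$ over the whole horizon with $r=\ell$. The function $\partial_qg$ depends only on $q$. Lemma 4(a) and (F3), applied to $g(S,\cdot)$, give $|\partial_qg(x_t)|\preceq u/\ell=\ell^{\nu-1}$. Hence
$$R_T\preceq1/e+Te+T\ell^{2\nu-2}+1/u\le4/e,$$
because $T\ell^{2\nu-2}=T^{3/(2\nu+1)}$ and $e\le e_{\max}$. ∎

## Appendix C. Proof of Theorems 3 and 4

*Proof of Theorem 3.* In the additive case, the function $g=p-S$ has $\partial_pg=1$. By (7), $\|g\|_t^2\le C(1+R_T)$. If $R_T\le\sqrt T$, then $v_t(x_t)^2\ge c/\sqrt T$ for all $t$, and Lemma 9 gives $R_T\ge\sqrt T/C$.

In the isotropic case, use the windows for $e=e_{\max}$, so that $T/J=J/\omega=T^{(2\nu-1)/(4\nu-3)}$. Suppose that $R_T\le T/J$. The functions $g_I^0$ have disjoint supports. By (7) and (15),
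$$\sum_I\sum_{t\le T}g_I^0(x_t)^2\preceq R_T+T\ell^{2\nu-2}\preceq J/\omega.$$
With Lemma 7, at least half of the windows have $\|g_I^0\|_t^2\preceq J$ for all $t$.

All but $CR_T/\omega^2\le CT\omega^{2\nu-4}=o(T)$ rounds satisfy $|x_t-x_t^*|\le\omega/100$. In a central round of $I$ with this property, $\partial_pg_I^0(x_t)=1$. Thus $1/J\preceq v_t(x_t)^2$ in at least $cT$ rounds, and Lemma 9 gives $T/J\preceq R_T$. ∎

*Proof of Theorem 4.* Lemmas 1–3 and (9) remain valid for a frozen reference, with $u$ replaced by $T^{-1/2}$ in the definitions of $w_t$ and of the levels. Since $x_t^*$ does not move, the count in Step 1 of Lemma 4 applies to the whole horizon. Therefore
$$R_T\preceq\sum_tw_t\preceq T^{1/3}+T\cdot T^{-1/2}+\sum_\alpha\alpha^{-1}\preceq\sqrt T,$$
where $\alpha$ runs over the levels $T^{-1/2},2T^{-1/2},\dots$ below one. ∎
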